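# A sharp lower bound for resampling estimators of the variance of a sample quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$ out of $n$ bootstrap estimates the variance of a $p$-th sample quantile more accurately than the ordinary bootstrap. We ask whether another way of resampling can do better still, admitting every plan that gives the observations nonnegative weights chosen independently of the data. Accuracy is measured by the maximum relative mean squared error over a class of distributions with bounded fourth moment and Hölder smoothness $\nu$ at the quantile. For $1/2<\nu<2$ we determine the best attainable asymptotic error, with a variational formula for its constant. In this range the optimally tuned $m$ out of $n$ bootstrap attains the bound if and only if $p\neq1/2$ and $\nu\ge(1+\sqrt2)/2$. For $1/2<\nu\le1$ it can always be improved, but asymptotically by less than one per cent. We also give four distributions with polynomial quantile functions such that no plan has relative root mean squared error $o(n^{-2/5})$ at all four.

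*Key words and phrases:* Lower bound, $m$ out of $n$ bootstrap, quantile, weighted bootstrap, zero-bias transformation.

## 1. Introduction

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of independent observations $X_1,\dots,X_n$ from a distribution $F$. Fix $p\in(0,1)$, put $r=[np]+1$, and suppose that $F$ has a positive density $f$ near $\xi_p=F^{-1}(p)$. The $m$ out of $n$ bootstrap estimates $\sigma_n^2=\operatorname{Var}(X_{(r)})$ by

$$\hat\sigma_m^2=\frac mn\sum_{j=1}^n(X_{(j)}-X_{(r)})^2\,k\binom mk\int_{(j-1)/n}^{j/n}x^{k-1}(1-x)^{m-k}dx,\qquad k=[mp]+1. \tag{1.1}$$

For $m=n$ its relative error has order $n^{-1/4}$ (Hall and Martin (1988)). Cheung and Lee (2005) show that a smaller $m$ reduces this to $n^{-\nu/(2\nu+1)}$ when $f$ is locally Lipschitz of order $\nu\in(1/2,1]$ and $F$ has a finite moment of some positive order. Banerjee and Chakrabarty (2025) revisit their calculations and study the quantile Studentized by (1.1). For smoother $f$, Hall *et al.* (1989) obtain faster rates by sampling from a kernel density estimate.

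Changing $m$ is only one way to alter the bootstrap without smoothing it. Others include the delete-$d$ jackknife (Shao and Wu (1989)), the Bayesian bootstrap (Rubin (1981)) and general exchangeable weights (Mason and Newton (1992), Præstgaard and Wellner (1993)). For smooth statistics, such schemes have been compared through Edgeworth expansions: see Hall and Mammen (1994) and Barbe and Bertail (1995). For quantile variances, the results known to us treat particular schemes. They leave open how much more could be gained by changing the whole law of the weights.

We answer this question by a lower bound for all nonnegative, data-independent weights. The bound is sharp, including its constant, for smoothness $1/2<\nu<2$. The rate is the familiar one from pointwise density estimation; the new information is in the constant. Every plan behaves like a kernel estimator, but only certain kernels can arise. Unless $p=1/2$, nonnegative weights skew all these kernels in the same direction, and the skewness vanishes only for mixtures of normal kernels. This is why the normal kernel implicit in (1.1), which is never the best kernel, can correspond to the best resampling plan.

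Section 2 defines the estimators and the risk. Section 3 states the lower bound and compares (1.1) with it. Section 4 constructs plans that approach the bound, Section 5 gives numerical values, and Section 6 concludes. The proofs are in the Appendix and use no expansions from the papers above.

## 2. Resampling plans

For a probability vector $w=(w_1,\dots,w_n)$, define the weighted quantile

$$\hat\xi(w)=\inf\Big\{x:\sum_iw_i1\{X_i\le x\}>p\Big\}.$$

Equal weights give $X_{(r)}$. A *plan* is a non-random finite measure $\Lambda$ on the set of probability vectors. A *resampling estimator* is a statistic of the form

$$V=\int\{\hat\xi(w)-X_{(r)}\}^2\Lambda(dw) \tag{2.1}$$

or, when $\Lambda$ is invariant under permutations of the coordinates, the version centred at the resampling mean,

$$V=\min_x\int\{\hat\xi(w)-x\}^2\Lambda(dw). \tag{2.2}$$

Estimator (1.1) is (2.1) with $\Lambda$ equal to $m/n$ times the law of a vector of multinomial proportions. The definition also covers subsampling, jackknives, the Bayesian bootstrap, fixed designs such as half-samples, and mixtures of these. The total mass of $\Lambda$ is arbitrary, so any non-random rescaling is allowed. By Jensen's inequality, our lower bounds extend to Monte Carlo approximations that are unbiased for $V$ given the data.

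Fix $\nu\in(1/2,2]$, $L>0$ and $B\ge6$. Take $A=0$ if $\nu\le1$, and any $A>0$ if $\nu>1$. Fix $\delta\in(0,1]$ with $A\delta+L\delta^\nu\le1/2$. Let $\mathcal F$ consist of the distributions whose quantile function $Q=F^{-1}$ is absolutely continuous on $[p-\delta,p+\delta]\cap(0,1)$ and satisfies there

$$Q'(p+t)=q_0\{1+at+e(t)\},\qquad |a|\le A,\quad|e(t)|\le L|t|^\nu, \tag{2.3}$$

and for which $\mathbb E(X_1-\xi_p)^4\le Bq_0^4$. Here $q_0=1/f(\xi_p)$ is any positive number.

For $\nu\le1$, every distribution that satisfies the conditions of Cheung and Lee and has a finite fourth moment belongs to such a class. For $\nu>1$ the same holds if $f'$ is locally Lipschitz of order $\nu-1$. The fourth moment makes mean squared errors finite. We use the normalized risk

$$R_n(V)=n^{2\nu/(2\nu+1)}\sup_{F\in\mathcal F}\mathbb E_F(V/\sigma_n^2-1)^2 .$$

A plan, and in particular the choice of $m$, may depend on $n$, $p$ and the constants defining $\mathcal F$.

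## 3. Lower bound and the $m$ out of $n$ bootstrap

For a random variable $Z$ with mean zero and finite positive variance, put

$$K_Z(t)=\mathbb E\big[|Z|\,1\{t\text{ lies between }0\text{ and }Z\}\big]/\mathbb EZ^2 . \tag{3.1}$$

This is the *zero-bias* density of Goldstein and Reinert (1997). It satisfies

$$\mathbb E\Big[Z\int_0^Z\psi\Big]=\mathbb EZ^2\int\psi K_Z . \tag{3.2}$$

A centred normal density is its own zero-bias density. Write $\phi_s$ for the $N(0,s^2)$ density, and $\phi=\phi_1$.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent Bernoulli($p$) variables. For a nonzero vector $b$ of any finite length with nonnegative entries, put $Z_b=\sum_ib_i(p-\varepsilon_i)$ and $K_b=K_{Z_b}$. Let $\mathcal B_p$ be the set of finite mixtures of the $K_b$, and $\mathcal N$ the set of finite mixtures of the $\phi_s$. Both sets are closed under changes of scale. Define

$$\|K\|^2=\int K^2,\qquad\mu(K)=\int|t|^\nu K(t)\,dt,\qquad I(K)=\|K\|^{2\nu}\mu(K).$$

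The functional $I$ is scale invariant. The minimum of $4\|K\|^2+4L^2\mu(K)^2$ over rescalings of a density $K$ is $\Psi(I(K))$, where

$$\Psi(x)=(4+2/\nu)(2\nu L^2x^2)^{1/(2\nu+1)} .$$

Finally, set

$$I_*=\begin{cases}\inf_{K\in\mathcal N}I(K)&\text{if }\nu>1\text{ and }p\ne1/2,\\[2pt] \inf_{K\in\mathcal B_p}I(K)&\text{otherwise.}\end{cases}$$

**THEOREM 3.1.** *Let $1/2<\nu\le2$. Every sequence of resampling estimators $V_n$ satisfies*

$$\liminf_{n\to\infty}R_n(V_n)\ge\Psi(I_*). \tag{3.3}$$

*This remains true when the supremum in $R_n$ is restricted to the distributions given by $Q(p)=0$ and*

$$Q'(p+t)=1\pm L|\bar t|^\nu\quad\text{or}\quad Q'(p+t)=1\pm A\bar t,\qquad\bar t=\max\{-\delta,\min(t,\delta)\}. \tag{3.4}$$

*If $\nu<2$, the bound is sharp: $\inf_VR_n(V)\to\Psi(I_*)$, the infimum being over all resampling estimators.*

To compare (1.1) with this bound we need its own constant.

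**THEOREM 3.2.** *Let $1/2<\nu<2$. Then $\min_{1\le m\le n}R_n(\hat\sigma_m^2)\to\Psi(I(\phi))$. The limit is attained by*

$$m\sim p(1-p)\{4\pi^{1/2}\nu L^2\mu(\phi)^2n\}^{2/(2\nu+1)}. \tag{3.5}$$

For $1/2<\nu<2$, the largest factor by which resampling can improve on (1.1) is therefore

$$\kappa(p,\nu)=\lim_{n\to\infty}\frac{\min_{m\le n}R_n(\hat\sigma_m^2)}{\inf_VR_n(V)}=\{I(\phi)/I_*\}^{2/(2\nu+1)} .$$

**COROLLARY 3.1.** *Let $1/2<\nu<2$.*

(i) *$\kappa(p,\nu)=1$ if and only if $p\ne1/2$ and $\nu\ge(1+\sqrt2)/2$.*

(ii) *For every $p$ we have $I_*\ge I_0=(\nu+1)^\nu(2\nu+1)^{-\nu-1}$, with equality when $p=1/2$.*

(iii) *For every $p$ we have $\kappa(p,\nu)<1.041$. If $\nu\le1$, then $1<\kappa(p,\nu)<1.01$.*

Thus, throughout the range of smoothness treated by Cheung and Lee, their estimator is asymptotically improvable, but by less than one per cent. For smoother densities and quantiles other than the median, part (i) says that no resampling estimator improves even its constant.

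There is also a limit to what resampling can gain from additional smoothness.

**COROLLARY 3.2.** *Consider the four distributions with $Q(p+t)=t\pm t^2/8$ and $Q(p+t)=t\pm t^3/12$. For every sequence of resampling estimators,*

$$\liminf_{n\to\infty}n^{4/5}\max_F\mathbb E_F(V_n/\sigma_n^2-1)^2>0,$$

*where the maximum is over these four distributions.*

Their densities are analytic near $\xi_p$. The rates close to $n^{-1/2}$ which Hall *et al.* (1989) obtain with high-order kernels therefore have no counterpart for the root mean squared error of resampling estimators.

## 4. Plans attaining the bound

Put $h=n^{-1/(2\nu+1)}$. Two constructions suffice.

**Random resample size.** Given $K=\sum_i\pi_i\phi_{s_i}\in\mathcal N$, choose integers $m_i\sim p(1-p)/(s_ih)^2$ and use

$$V_n=\sum_i\pi_i\hat\sigma^2_{m_i}. \tag{4.1}$$

**Extra weight on a few observations.** Given $K=\sum_i\pi_iK_{b^{(i)}}\in\mathcal B_p$, draw $b=b^{(i)}$ with probability proportional to $\pi_i/\|b^{(i)}\|^2$, where the norm is Euclidean. For each coordinate $b_l$, give weight $hb_l$ to an observation chosen independently and uniformly at random. Spread the remaining weight equally over the sample. Let $J$ be the rank of the resulting weighted quantile, put $S=(J-r)/n$, and use

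$$V_n=\frac{p(1-p)}{n\,\mathbb ES^2}\sum_{j=1}^n(X_{(j)}-X_{(r)})^2\,\mathbb P(J=j). \tag{4.2}$$

The law of $J$ does not involve the data. Both (4.1) and (4.2) are of the form (2.1).

**PROPOSITION 4.1.** *Let $1/2<\nu<2$. Then*

$$R_n(V_n)\to4\|K\|^2+4L^2\mu(K)^2 \tag{4.3}$$

*for the estimator (4.1). The same holds for (4.2) if $\nu\le1$ or $p=1/2$.*

For the median, extra weight on a single observation produces a uniform kernel. The estimator is then essentially the spacing estimator of Bloch and Gastwirth (1968). Randomizing the extra weight approximates the optimal kernel, which is proportional to $(1-|t|^\nu)_+$. When $p\neq1/2$, the uniform kernel is off centre, and the slope of the density causes a bias of order $h$. For $\nu>1$ this exceeds the target order $h^\nu$.

## 5. Numerical comparison

Table 1 evaluates the constants from the formulae for $I_0$ and

$$I(\phi)=(2\pi)^{-\nu/2}\pi^{-1/2}\,\Gamma\big((\nu+1)/2\big).$$

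By Corollary 3.1(ii), its last row bounds $\kappa(p,\nu)$ for every $p$.

*Table 1. Asymptotic constants. In the last row, the entries at $\nu=1/2$ and $\nu=2$ are limits.*

| $\nu$ | 1/2 | 3/4 | 1 | 3/2 | 2 |
|---|---|---|---|---|---|
| $I(\phi)$ | 0.4367 | 0.3086 | 0.2251 | 0.1289 | 0.0796 |
| $I_0$ | 0.4330 | 0.3061 | 0.2222 | 0.1235 | 0.0720 |
| $\kappa(1/2,\nu)$ | 1.008 | 1.006 | 1.009 | 1.021 | 1.041 |

## 6. Conclusion

Over the classes (2.3) with $1/2<\nu<2$, choosing $m$ well secures almost all of the asymptotic accuracy available from nonnegative, data-independent reweighting. It secures all of it exactly when $p\ne1/2$ and $\nu\ge(1+\sqrt2)/2$. A substantial further gain in maximum risk requires something outside (2.1) and (2.2), such as smoothing, combinations with negative coefficients, or data-dependent weights. Our bound does not apply to those methods.

The optimal constant is explicit when $p=1/2$ or $\nu\ge(1+\sqrt2)/2$. In the remaining cases we have a variational formula and the bounds of Corollary 3.1, but no closed form. At $\nu=2$ we have proved the lower bound but not its sharpness.

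## Appendix

Write $\gamma=p(1-p)$ and $\rho=h^\nu=(nh)^{-1/2}$, so that the normalizing factor in $R_n$ is $\rho^{-2}$. Note that $n^{-1/2}=o(\rho)$ and, since $\nu>1/2$, that $n^{-1/2}=o(h)$. The letters $c,C$ denote positive constants that do not depend on $n$, $F$ or the weight vectors, and $n$ is taken large. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The Wasserstein distance $d_W$ is the supremum of the difference of expectations over 1-Lipschitz functions.

By equivariance, take $\xi_p=0$ and $q_0=1$. Let $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Then $\hat\xi(w)=Q(U_w)$, where $U_w$ is the weighted quantile of the $U_i$.

Let $\Delta$ be $1/n$ plus the Kolmogorov distance between the empirical and true distribution functions of the $U_i$. Then

$$|U_{(j)}-p-(j-r)/n|\le\Delta\quad\text{for all }j. \tag{A.1}$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\Delta\|_k=O(n^{-1/2})$ for each $k$. Replacing one $U_i$ by an independent copy changes $\Delta$ by at most $1/n$, so

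$$\mathbb E\big[\max_iX_i^4\,1\{\Delta>\delta/2\}\big]\le nB\,\mathbb P(\Delta>\delta/2-1/n)\le Ce^{-cn}. \tag{A.2}$$

### A.1 *Proof of Theorem* 3.1

We begin with six lemmas.

**LEMMA A.1.** *Uniformly over $\mathcal F$, $n\sigma_n^2/\gamma=1+o(\rho)$.*

PROOF. By (2.3), (A.1) and (A.2), $\|X_{(r)}-(U_{(r)}-p)\|_2=O(n^{-(1+\min(\nu,1))/2})$. Also $\operatorname{Var}U_{(r)}=\gamma/n+O(n^{-2})$. The relative error is thus $O(n^{-\min(\nu,1)/2})=o(\rho)$. □

**LEMMA A.2.** *Let $J$ be the rank of $U_w$, $S=(J-r)/n$ and $\tau^2=\sum_i(w_i-1/n)^2=\|w\|^2-1/n$. Then*

$$|S|\le n^{1/2}\tau+1/n,\qquad\mathbb E|S|^3\le C(\tau+1/n)^3 .$$

*There is a constant $C_0$ such that $\operatorname{Var}S\ge c\tau^2$ whenever $n\tau\ge C_0$.*

PROOF. We may assume $\tau>0$. Let $\Sigma_j$ be the sum of $w_i-1/n$ over the indices of the $j$ smallest $U_i$. Then

$$\{J\le j\}=\{\Sigma_j>p-j/n\}. \tag{A.3}$$

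Since $|\Sigma_j|\le n^{1/2}\tau$, the first assertion follows.

These indices form a simple random sample, whose inclusion indicators are negatively associated (Joag-Dev and Proschan (1983)). In particular, for nonnegative functions of distinct indicators that are all increasing or all decreasing, the mean of the product is at most the product of the means. Separate the positive and negative values of $w_i-1/n$ by the Cauchy–Schwarz inequality, and apply Hoeffding's lemma to each centred indicator. This gives $\mathbb Ee^{\lambda\Sigma_j}\le e^{\lambda^2\tau^2/4}$, and hence

$$\mathbb P(\pm\Sigma_j\ge x)\le e^{-x^2/\tau^2},\qquad x\ge0 .$$

By (A.3), $\mathbb P(|J-r|\ge d)\le2\exp\{-(d-1)^2/(n\tau)^2\}$ for integers $d\ge1$. This proves the second assertion.

For $np/2\le j\le np$ we have

$$\mathbb E\Sigma_j=0,\qquad \mathbb E\Sigma_j^2=\frac{j(n-j)}{n(n-1)}\tau^2\ge\frac{\gamma\tau^2}{2},\qquad\mathbb E\Sigma_j^4\le C\tau^4 .$$

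By Hölder's inequality, the positive and negative parts of $\Sigma_j$ both have mean at least $c\tau$. The Paley–Zygmund inequality then gives $\mathbb P(\pm\Sigma_j>c_1\tau)\ge c_1$ for a constant $c_1\in(0,p/2]$.

Suppose $n\tau\ge2/c_1$. Taking $j=\lceil n(p-c_1\tau)\rceil$ in (A.3) yields $\mathbb P(S\le-c_1\tau/2)\ge c_1$. Taking $j=r-1$ yields $\mathbb P(S\ge0)\ge c_1$. The variance bound follows. □

**LEMMA A.3.** *Let $\omega=\|w\|$, $Y=U_w-p$ and $Z=\sum_iw_i(p-1\{U_i\le p\})$. Then $\|Y\|_k+\|Z\|_k\le C_k\omega$ for each $k$, and $\|Y-Z\|_2\le C\omega^{13/12}$.*

PROOF. We quantify the argument of Ghosh (1971). Put $G(u)=\sum_iw_i1\{U_i\le u\}$, so that $\{Y\le t\}=\{G(p+t)>p\}$. Hoeffding's inequality bounds both $\mathbb P(|Y|>t)$ and $\mathbb P(|Z|>t)$ by $2e^{-2t^2/\omega^2}$. This proves the first claim.

Put $t_0=\omega^{7/8}$ and $\lambda=\omega^{5/4}$. We may assume $t_0\le\min(p,1-p)$, since otherwise the second claim is trivial. For $|t|\le t_0$, the variable $\zeta(t)=G(p+t)-G(p)-t$ satisfies $\mathbb E\zeta(t)^2\le\omega^2|t|$, and $\{Y\le t\}=\{Z<t+\zeta(t)\}$. Thus $1\{Y\le t\}$ and $1\{Z<t\}$ differ only if $|Z-t|\le\lambda$ or $|\zeta(t)|>\lambda$. Integrating their absolute difference over $t$, and treating $|t|>t_0$ separately, gives

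$$\mathbb E|Y-Z|\le2\lambda+\omega^2t_0^2/\lambda^2+(\mathbb E|Y|^3+\mathbb E|Z|^3)/t_0^2\le C\omega^{5/4}.$$

Now use $\|Y-Z\|_2\le\|Y-Z\|_1^{1/3}\|Y-Z\|_4^{2/3}$. □

We next attach a kernel to any pair of random ranks $(J,J')$ independent of the order statistics. Put

$$Y=U_{(J)}-p,\quad Y'=U_{(J')}-p,\quad D=Y-Y',\quad S=(J-r)/n,\quad S'=(J'-r)/n,$$

and assume $\mathbb ED^2>0$. Reweight the joint law of these variables by $D^2/\mathbb ED^2$. Then draw $T,T'$ independently and uniformly between $Y$ and $Y'$. Expectations of functions of $T,T'$ always refer to this construction, and other expectations to the original law. We have

$$\mathbb E|T|^\nu\ge c\{\mathbb E(S-S')^2\}^{\nu/2},\qquad
\mathbb E|T|\le Cn^{-1/2}+C\,\frac{\mathbb E[(S-S')^2(|S|+|S'|)]}{\mathbb E(S-S')^2}. \tag{A.4}$$

To see this, condition on $(J,J')$ with $d=|J-J'|\ge1$. Then $|D|$ is Beta$(d,n+1-d)$, so its second and fourth moments are within constant factors of $(d/n)^2$ and $(d/n)^4$. At least half of any interval of length $|D|$ lies outside $(-|D|/4,|D|/4)$. Hence

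$$\mathbb E|T|^\nu\ge c\,\mathbb E|D|^{2+\nu}/\mathbb ED^2\ge c(\mathbb ED^2)^{\nu/2},$$

which gives the first inequality. The second follows from $|T|\le|S|+|S'|+\Delta$ and the conditional Cauchy–Schwarz inequality.

**LEMMA A.4.** *Let $w,w'$ be probability vectors with norms $\omega\ge\omega'$, and let $\sigma w'$ be an independent uniformly random permutation of $w'$. Construct $T$ from the ranks of $U_w$ and $U_{\sigma w'}$, assuming $\mathbb ED^2>0$. Put*

$$K_{w,w'}=\frac{\omega^2K_w+\omega'^2K_{w'}}{\omega^2+\omega'^2}\in\mathcal B_p .$$

*Then*

$$\omega^\nu\le C(\mathbb E|T|^\nu+n^{-\nu/2}),\qquad d_W(T,K_{w,w'})\le C(\omega^{13/12}+n^{-1/2}).$$

PROOF. The two ranks and the vector of order statistics are mutually independent. Let $\tau^2=\omega^2-1/n$ and apply Lemma A.2 to both vectors. If $n\tau<C_0$, then $\omega$, $|S|$ and $|S'|$ are at most $Cn^{-1/2}$. Otherwise $\mathbb E(S-S')^2\ge\operatorname{Var}S\ge c\tau^2$ and $\mathbb E|S|^3+\mathbb E|S'|^3\le C\tau^3$. In both cases (A.4) gives the first assertion, and also

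$$\mathbb E|T|\le C\omega. \tag{A.5}$$

Put $\epsilon=\omega^{13/12}+n^{-1/2}$. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $\Phi(x)=\int_0^x\psi$. Let $Z,Z'$ be the linear approximations to $Y,Y'$ from Lemma A.3. The gradient of $(y-y')\{\Phi(y)-\Phi(y')\}$ is bounded by $C(y^2+y'^2)$. That lemma therefore gives

$$\mathbb ED^2\,\mathbb E\psi(T)=\mathbb E[D\{\Phi(Y)-\Phi(Y')\}]=\mathbb E[(Z-Z')\{\Phi(Z)-\Phi(Z')\}]+O(\omega^2\epsilon),$$

and likewise $\mathbb ED^2=\mathbb E(Z-Z')^2+O(\omega\epsilon)$.

Given $\hat p=n^{-1}\sum_i1\{U_i\le p\}$, the variables $Z$ and $Z'$ are independent, each with mean $p-\hat p$. Hence $\mathbb E[ZZ']=\gamma/n$, while $\mathbb E[Z\Phi(Z')]$ and $\mathbb E[Z'\Phi(Z)]$ are $O(n^{-1/2}\omega^2)$. With $\Omega=\gamma(\omega^2+\omega'^2)$, identity (3.2) now yields

$$\mathbb ED^2\,\mathbb E\psi(T)=\Omega\int\psi K_{w,w'}+O(\omega^2\epsilon),\qquad\mathbb ED^2=\Omega+O(\omega\epsilon).$$

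By (A.5), $\Omega\{\mathbb E\psi(T)-\int\psi K_{w,w'}\}=O(\omega^2\epsilon)$. Divide by $\Omega\ge\gamma\omega^2$. □

The next lemma separates the median from the other quantiles.

**LEMMA A.5.** *If $p\ne1/2$ and $K\in\mathcal B_p$, then some $K'\in\mathcal N$ satisfies*

$$d_W(K,K')\le\frac3{2p-1}\int tK(t)\,dt .$$

PROOF. We use two published facts.

- The zero-bias law of a sum of independent centred variables is obtained by choosing one summand with probability proportional to its variance, and replacing it by an independent variable with that summand's zero-bias law (Goldstein and Reinert (1997)).
- If $Z$ has mean zero and variance $s^2$, then $d_W(Z,\phi_s)\le2d_W(Z,K_Z)$ (Goldstein (2007)).

By (3.1), the zero-bias law of $b_i(p-\varepsilon_i)$ is uniform between its two possible values. Put $\lambda=\sum b_i^3/\sum b_i^2$. The first fact gives

$$d_W(Z_b,K_b)\le\lambda/2,\qquad\int tK_b(t)\,dt=(p-\tfrac12)\lambda .$$

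With $s^2=\operatorname{Var}Z_b$, the second fact gives $d_W(K_b,\phi_s)\le3\lambda/2$. This is the claim for $K_b$. It extends to mixtures because $d_W$ is jointly convex and the bound is linear in $K$. □

**LEMMA A.6.** *Let $\mathcal C$ be $\mathcal B_p$ or $\mathcal N$. If $K_n\in\mathcal C$ converge in distribution to a density $K$, then $I(K)\ge\inf_{\mathcal C}I$.*

PROOF. Each component of $K_n$ has the form $K_Z$, where $\mathbb EZ^2=s^2$, say, and $\mathbb EZ^6\le Cs^6$. By (3.1) and (3.2), it is monotone on each half-line, is bounded by $1/s$, and has fourth moment at most $Cs^4$.

For small $\theta>0$, let $K_{n,\theta}$ be the part of the mixture with $\theta\le s\le1/\theta$. Each omitted component puts mass at least $1/2$ on the closed set

$$E_\theta=\{|t|\le C\theta\}\cup\{|t|\ge1/(4\theta)\}.$$

Hence $\liminf_n\int K_{n,\theta}\ge1-2\int_{E_\theta}K$.

By Helly's theorem, a subsequence of $K_{n,\theta}$ converges almost everywhere. Testing against nonnegative continuous functions of compact support shows that the limit is at most $K$. The bounds on heights and fourth moments imply convergence of $\int K_{n,\theta}$, $\|K_{n,\theta}\|$ and $\mu(K_{n,\theta})$ to the corresponding values for the limit. Since $K_{n,\theta}/\int K_{n,\theta}\in\mathcal C$,

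$$\inf_{\mathcal C}I\le\Big(1-2\int_{E_\theta}K\Big)^{-2\nu-1}I(K).$$

Let $\theta\downarrow0$. □

We now prove (3.3). Pass to a subsequence along which the normalized maximum risk over (3.4) tends to its lower limit $R$, which we may assume finite. Put $W=nV_n/\gamma$. By Lemma A.1, under each distribution in (3.4),

$$\mathbb E(W-1)^2\le\{R+o(1)\}\rho^2 . \tag{A.6}$$

*Step 1: a representation of the mean.* Every resampling estimator can be written as a finite sum

$$V_n=\sum_\alpha\lambda_\alpha\,\mathbb E_\sigma\{\hat\xi(w_\alpha)-\hat\xi(\sigma w'_\alpha)\}^2,\qquad\lambda_\alpha\ge0,\quad\|w_\alpha\|\ge\|w_\alpha'\|, \tag{A.7}$$

where $\mathbb E_\sigma$ averages over permutations. For (2.1), take $w'_\alpha$ to be the vector of equal weights. For (2.2), write $V_n$ as a multiple of $\iint\{\hat\xi(w)-\hat\xi(w')\}^2\Lambda(dw)\Lambda(dw')$ and use symmetry and permutation invariance. Finitely many terms suffice, because the statistic $\hat\xi(w)$ depends on $w$ only through the family of index sets having weight greater than $p$.

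Let $D_\alpha$ be the difference $D$ for the pair $(w_\alpha,w_\alpha')$, and omit the terms with $\mathbb ED_\alpha^2=0$. Put $M=(n/\gamma)\sum_\alpha\lambda_\alpha\mathbb ED_\alpha^2$, which is positive by (A.6). Draw $\alpha$ with probability $\pi_\alpha\propto\lambda_\alpha\mathbb ED_\alpha^2$, and then draw the corresponding $(T,T')$. Neither $M$ nor the law of $(T,T')$ depends on $F$. If $Q'(p+t)=1+g(t)$ throughout $(0,1)$, then exactly

$$\mathbb E_gW=M\,\mathbb E[\{1+g(T)\}\{1+g(T')\}],\qquad\mathbb E_gW-\mathbb E_{-g}W=4M\,\mathbb Eg(T). \tag{A.8}$$

*Step 2: the bias.* In (3.4) we have $|g|\le1/2$. By (A.6) and (A.8), $M$ is therefore bounded away from zero and infinity, and $\mathbb Eg(T)=O(\rho)$ for each such $g$. Since $|\bar T|\ge\delta|T|$,

$$\mathbb E|T|^\nu=O(h^\nu),\qquad\text{and}\qquad\mathbb E\bar T=O(h^\nu)=o(h)\ \text{ if }\nu>1. \tag{A.9}$$

Along a further subsequence, $T/h$ and $\bar T/h$ converge in distribution to some $T_0$. In particular $T,T'\to0$ in probability, and (A.8) gives $M\to1$. For $g(t)=L|\bar t|^\nu$, (A.8) and Fatou's lemma give

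$$\liminf_n\ \rho^{-1}\max_\pm|\mathbb E_{\pm g}W-1|\ge2L\,\mathbb E|T_0|^\nu . \tag{A.10}$$

*Step 3: the variance.* Let $q(p+t)=Q'(p+t)=1\pm L|\bar t|^\nu$, with either sign. For a nonzero continuous $\psi$ of compact support, put

$$\Xi(u)=\int_0^u\psi\Big(\frac{x-p}h\Big)dx-u\int_0^1\psi\Big(\frac{x-p}h\Big)dx,\qquad v=\Xi/q .$$

Then $v(0)=v(1)=0$ and $\sup|\Xi|=O(h)$. Since $\nu>1/2$, $q'$ is square integrable, so $\int_0^1v'^2\sim h\|\psi\|^2$. The variable $\ell=-\sum_iv'(U_i)$ thus has mean zero and variance asymptotic to $nh\|\psi\|^2$.

The statistic $W$ is a Lipschitz function of $(U_1,\dots,U_n)$. Where the coordinates are distinct, $U_w$ is locally equal to one of them, so $\sum_iv(U_i)\,\partial_iQ(U_w)=\Xi(U_w)$. Integration by parts in each coordinate, together with (A.7), gives

$$\mathbb E[W\ell]=\mathbb E\sum_iv(U_i)\,\partial_iW=2M\,\mathbb E[q(p+T')\,\Xi'(p+T)]\to2\,\mathbb E\psi(T_0).$$

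By the Cauchy–Schwarz inequality,

$$\liminf_n\rho^{-2}\operatorname{Var}W\ge4\{\mathbb E\psi(T_0)\}^2/\|\psi\|^2 .$$

The left side is at most $R$. By the Riesz representation theorem, $T_0$ has a square integrable density $K$, and the supremum of the right side over $\psi$ is $4\|K\|^2$. This bound holds for both signs. Adding the squared bias from (A.10) gives

$$R\ge4\|K\|^2+4L^2\mu(K)^2\ge\Psi(I(K)). \tag{A.11}$$

*Step 4: the possible kernels.* Put $\omega_\alpha=\|w_\alpha\|$ and

$$K_n(t)=h\sum_\alpha\pi_\alpha K_{w_\alpha,w'_\alpha}(ht),$$

so that $K_n\in\mathcal B_p$. Lemma A.4 and (A.9) give

$$\sum_\alpha\pi_\alpha\omega_\alpha^\nu=O(h^\nu). \tag{A.12}$$

For bounded Lipschitz $\psi$, the same lemma gives

$$\Big|\mathbb E\psi(T/h)-\int\psi K_n\Big|\le C_\psi\sum_\alpha\pi_\alpha\min\{1,(\omega_\alpha^{13/12}+n^{-1/2})/h\}.$$

For fixed $x>0$, the terms with $\omega_\alpha\le xh$ contribute $o(1)$. By (A.12), the others contribute $O(x^{-\nu})$. Thus $K_n\to K$ in distribution, and Lemma A.6 yields $I(K)\ge\inf_{\mathcal B_p}I$.

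Suppose now that $\nu>1$ and $p\ne1/2$. By (A.9), $\bar T/h$ is uniformly integrable with mean tending to zero, so $\int tK(t)\,dt=0$. By (A.12), $\mu(K_n)$ is bounded, so also $\int tK_n(t)\,dt\to0$. Lemma A.5 shows that $K$ is a limit in distribution of members of $\mathcal N$. Lemma A.6 then yields $I(K)\ge\inf_{\mathcal N}I$.

In all cases $I(K)\ge I_*$, and (A.11) proves (3.3).

For sharpness when $\nu<2$, take any $K$ in the class defining $I_*$, rescale it optimally, and apply Proposition 4.1, which is proved independently in Section A.4. This gives $\limsup_n\inf_VR_n(V)\le\Psi(I(K))$. Take the infimum over $K$. □

### A.2 *Proof of Theorem* 3.2

The bootstrap rank in (1.1) is $J=\lceil nU^*\rceil$, where $U^*$ is Beta$(k,m+1-k)$ and independent of the data. With $S=(J-r)/n$ we have

$$|S-(U^*-p)|\le1/n,\qquad\mathbb P(|U^*-p|>t)\le2e^{-2mt^2},\qquad\operatorname{Var}U^*\ge c/m. \tag{A.13}$$

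Uniformly in $1\le m\le n$, therefore, $\mathbb ES^2\ge c/m$ and $\mathbb E|S|^3\le Cm^{-3/2}$.

For this estimator, the variable $T$ of Step 1 is the one attached to $(J,r)$. By (A.4), $\mathbb E|T|^\nu\ge cm^{-\nu/2}$ and $\mathbb E|T|\le Cm^{-1/2}$.

Consider a subsequence on which $R_n(\hat\sigma_m^2)$ is bounded. By (A.9), $mh^2$ is bounded away from zero. It is also bounded above. Otherwise $T/h$ would tend to zero along a further subsequence, whereas Step 3 shows that its limit has a density.

We may thus assume $mh^2\to\gamma/s^2$ with $0<s<\infty$. Proposition 4.1 gives the limiting risk

$$4\|\phi\|^2/s+4L^2\mu(\phi)^2s^{2\nu}.$$

Its minimum is $\Psi(I(\phi))$, attained at $s^{2\nu+1}=\|\phi\|^2/\{2\nu L^2\mu(\phi)^2\}$. Since $\|\phi\|^2=1/(2\pi^{1/2})$, this is (3.5). □

### A.3 *Proofs of Corollaries* 3.1 *and* 3.2

*Part (ii).* The optimal kernel is classical: see Sacks and Ylvisaker (1981) for problems of this type. We include the short argument. Let

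$$K_0(t)=\frac{\nu+1}{2\nu}(1-|t|^\nu)_+ .$$

Then $\mu(K_0)=1/(2\nu+1)$, $\|K_0\|^2=(\nu+1)/(2\nu+1)$ and $I(K_0)=I_0$. Rescale any density $K$ with $I(K)<\infty$ so that $\mu(K)=\mu(K_0)$. Then

$$\|K\|\,\|K_0\|\ge\int KK_0\ge\frac{\nu+1}{2\nu}\{1-\mu(K)\}=\|K_0\|^2 .$$

Thus $I(K)\ge I_0$, with equality only for rescalings of $K_0$. In particular $I(\phi)>I_0$.

The class $\mathcal B_{1/2}$ contains all finite mixtures of centred uniform densities. Those supported in $[-1,1]$ approximate $K_0$ uniformly. Hence $I_*=I_0$ when $p=1/2$.

*Part (i).* We have just shown that $\kappa(1/2,\nu)>1$. We next determine when $\phi$ minimizes $I$ over $\mathcal N$. Put

$$\chi(s)=2\nu\frac{\int\phi\phi_s}{\|\phi\|^2}+\frac{\mu(\phi_s)}{\mu(\phi)}-2\nu-1=2\nu\Big(\frac2{1+s^2}\Big)^{1/2}+s^\nu-2\nu-1 .$$

This is the derivative of $\log I((1-x)\phi+x\phi_s)$ at $x=0$. So $\phi$ is not a minimizer if $\chi(s)<0$ for some $s>0$.

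Conversely, suppose $\chi\ge0$. Rescale $K\in\mathcal N$ so that $\mu(K)=\mu(\phi)$. Averaging the inequality $\chi\ge0$ over the components of $K$ gives $\int\phi K\ge\|\phi\|^2$. Hence $\|K\|\ge\|\phi\|$ and $I(K)\ge I(\phi)$.

To find when $\chi\ge0$, write

$$\chi'(s)=\nu s^{\nu-1}\{1-y(s)\},\qquad y(s)=2^{3/2}s^{2-\nu}(1+s^2)^{-3/2}.$$

The function $y$ increases from zero until $s^2=(2-\nu)/(1+\nu)<1$, and then decreases, with $y(1)=1$. So $\chi$ first increases, then decreases to $\chi(1)=0$, and then increases. Therefore $\chi\ge0$ if and only if

$$\chi(0+)=2(\sqrt2-1)\nu-1\ge0,$$

that is, $\nu\ge(1+\sqrt2)/2$. This proves (i) for $\nu>1$. For $\nu\le1$, Proposition 4.1 and (3.3) give $I_*\le\inf_{\mathcal N}I<I(\phi)$.

*Part (iii).* Let $z(\nu)=\log\{I(\phi)/I_0\}$. By (ii), $\log\kappa(p,\nu)\le z(\nu)/(\nu+\frac12)$. The series for the trigamma function and the trapezoidal bound for a convex function give

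$$z''(\nu)=\sum_{j\ge1}\frac1{(\nu+1+2j)^2}-\frac1{(\nu+1)(2\nu+1)^2}\ge\frac{\nu+4}{2(\nu+3)^2}-\frac1{(\nu+1)(2\nu+1)^2}.$$

This is positive for $\nu\ge1/2$, because

$$(\nu+4)(\nu+1)\Big(\frac{2\nu+1}{\nu+3}\Big)^2\ge\frac{27}4\cdot\frac{16}{49}>2 .$$

Direct evaluation gives $z(1/2)<0.0085$, $z(1)<0.0128$ and $z(2)<0.1001$. By convexity, $z(\nu)\le0.009(\nu+\frac12)$ on $[\frac12,1]$ and $z(\nu)\le0.0401(\nu+\frac12)$ on $[\frac12,2]$. Together with (i), this proves (iii).

For Corollary 3.2, apply Theorem 3.1 with $\nu=2$, $\delta=1$ and $A=L=1/4$. The proof of (ii) gives $I_*\ge I_0>0$ in this case too. □

### A.4 *Proof of Proposition* 4.1

We first prove (4.3), with $K=K_Z$, for any estimator of the form (4.2) whose rank $J$ is independent of the data and satisfies:

(a) $S/h\to Z$ in distribution, where $\mathbb EZ=0$ and $\mathbb EZ^2>0$;

(b) $\mathbb P(|S|>hx)\le Ce^{-cx^2}$ for all $x>0$;

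(c) $\mathbb ES^3=O(h^4)$ if $\nu>1$.

Let $\mathbb E^*$ denote expectation over $J$ alone. It is a contraction in $L^2$, and

$$W=nV_n/\gamma=\mathbb E^*(X_{(J)}-X_{(r)})^2/\mathbb ES^2,\qquad\mathbb ES^2\sim h^2\,\mathbb EZ^2 .$$

In this section put $Y=U_{(r)}-p$, $D=U_{(J)}-U_{(r)}$ and $\eta=D-S$. The conditional beta law of $|D|$ gives $\mathbb E(|\eta|^k\mid J)\le C_k(|S|/n)^{k/2}$. For every $k$, therefore,

$$\|S\|_k=O(h),\qquad\|Y\|_k=O(n^{-1/2}),\qquad\|\eta\|_k=O(h\rho). \tag{A.14}$$

Extend $e$ in (2.3) by zero outside its domain. On the event $\{|S|\le\delta/2,\ \Delta\le\delta/2\}$,

$$X_{(J)}-X_{(r)}=D+H,\qquad H=\int_Y^{Y+D}\{at+e(t)\}\,dt .$$

By (b), (A.2) and the independence of $J$, using this identity everywhere changes $W$ in $L^2$ by less than any negative power of $n$.

The following expansions hold by (A.14), with remainders measured in $L^2$ uniformly over $\mathcal F$:

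$$\begin{aligned}
D^2&=S^2+2S\eta+o(h^2\rho),\\
H^2&=O(h^{2+2\min(\nu,1)})=o(h^2\rho),\\
2D\int_Y^{Y+D}at\,dt&=aD^2(2Y+D)=aS^3+o(h^2\rho),\\
2D\int_Y^{Y+D}e&=2S\int_0^Se+o(h^2\rho).
\end{aligned}$$

The second line uses $\nu<2$. For the last line, the two integrals differ by at most $L(2|Y|+|\eta|)(|Y|+|S|+|\eta|)^\nu$, and $n^{-1/2}=o(h)$. By (c), $a\,\mathbb ES^3=o(h^2\rho)$. Hence

$$W-1=N+\beta(e)+o(\rho),\qquad N=\frac{2\,\mathbb E^*[S\eta]}{\mathbb ES^2},\quad\beta(e)=\frac{2\,\mathbb E[S\int_0^Se]}{\mathbb ES^2}. \tag{A.15}$$

By (a), (b) and (3.2),

$$|\beta(e)|\le\frac{2L\,\mathbb E|S|^{2+\nu}}{(1+\nu)\,\mathbb ES^2}\sim2L\mu(K)\rho,$$

with asymptotic equality when $e(t)=L|t|^\nu$ on its domain.

In terms of uniform spacings,

$$N=2\sum_{i=1}^{n-1}k_i(U_{(i+1)}-U_{(i)})-2,\qquad k_i=\frac{\mathbb E[|S|\,1\{\min(J,r)\le i<\max(J,r)\}]}{\mathbb ES^2}.$$

Here $\sum k_i=n$. If $\tilde S$ is an independent copy of $S$, then (a), (b) and (3.1) give

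$$\sum_ik_i^2=\frac{n\,\mathbb E[(S\tilde S)_+\min(|S|,|\tilde S|)]}{(\mathbb ES^2)^2}\sim\frac nh\|K\|^2 .$$

The Dirichlet law of the spacings gives $\mathbb EN=O(1/n)$ and

$$\operatorname{Var}N=\frac{4\{\sum k_i^2-n^2/(n+1)\}}{(n+1)(n+2)}\sim4\|K\|^2\rho^2 .$$

Together with (A.15) and Lemma A.1, this proves (4.3). It remains to check (a)–(c) for the two constructions. We use the fact, immediate from (3.1), that the zero-bias density of a mixture is the mixture of the zero-bias densities, reweighted by the variances.

*Random resample size.* Suppose first that $m\sim\gamma/(sh)^2$. Then (A.13) and the central limit theorem for $U^*$ give (a) and (b), with $Z\sim N(0,s^2)$. The beta moment formulae give $\mathbb EU^*-p=O(1/m)$, $\operatorname{Var}U^*=\gamma/m+O(m^{-2})$ and a third central moment $O(m^{-2})$. Consequently

$$\mathbb ES^3=O(m^{-2}+h^2/n)=O(h^4),\qquad m\,\mathbb ES^2/\gamma=1+O(h^2+\rho^2)=1+o(\rho).$$

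Now draw $m=m_i$ with probability proportional to $\pi_im_i$. Conditions (a)–(c) persist, and $K_Z=\sum_i\pi_i\phi_{s_i}$. The resulting estimator (4.2) equals (4.1) times a non-random factor $1+o(\rho)$, which does not affect the limit.

*Extra weight.* Condition on $b$. The ranks of the selected observations may be written as $\lceil n\Theta_l\rceil$, with $\Theta_l$ independent and uniform on $(0,1)$. Then $J$ is the least $j$ such that

$$\Big(1-h\sum_lb_l\Big)\Big(\frac jn-p\Big)>h\sum_lb_l\big(p-1\{\Theta_l\le j/n\}\big).$$

Thus $|S|\le Ch$ always, which gives (b). Put $\varepsilon_l=1\{\Theta_l\le p\}$. Unless some $\Theta_l$ lies within a fixed multiple of $h$ from $p$, an event of probability $O(h)$, we have $S=hZ_b+O(h^2)$. Hence $S/h\to Z_b$ in distribution, and

$$\mathbb ES^3=h^3\,\mathbb EZ_b^3+O(h^4).$$

When $p=1/2$, $Z_b$ is symmetric and (c) follows. When $\nu\le1$, (c) is not required. Averaging over $b$ gives (a) with $K_Z=\sum_i\pi_iK_{b^{(i)}}$. □
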